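# Outliers Are Not Missing Data: Error Floor and Sharp Threshold for Robust Subspace Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Several robust subspace trackers detect the corrupted entries of each vector and then handle them as missing. This report establishes limits that apply to every tracker. We consider a fixed $\mu$-incoherent subspace of dimension $r\to\infty$ in $\mathbb R^n$, with $n$ polynomial in $r$, $\mu$ bounded away from 1, and well-conditioned Gaussian coefficients. Entries are observed with probability $p$. Outliers have random positions and a fixed density $\varepsilon\in(0,1/2)$, and their values may depend on the signal and the mask.

One exponent $\kappa$ governs the results. When $p\to0$, it is the expected number of observed entries per vector divided by $\mu r\log r/(\sqrt{1-\varepsilon}-\sqrt\varepsilon)^2$. For $0<\kappa<1$ and small $\delta>0$, every estimator has worst-case squared chordal error of order at least $r^{1-2\kappa-\delta}$, even after $\exp(r^{\delta/3})$ vectors. For $\kappa<1/2$ the largest principal angle therefore need not vanish, and we prove that it does not. With known outlier positions, polynomially many vectors make it vanish.

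Two exhaustive-search estimators complement this bound. For $\kappa>1$, polynomially many noiseless vectors determine the subspace exactly. For $0<\kappa<1$, the exponent $1-2\kappa$ is attained in the limit $\varepsilon\to1/2$.

**Index Terms:** Robust subspace tracking, missing data, outliers, minimax lower bound, sharp threshold, coupling.

## I. Introduction

Subspace tracking estimates the low-dimensional span of a stream of vectors. In robust subspace tracking (RST) with missing data, each vector is seen only in part, and some of the visible entries are wrong. Missing entries alone do not prevent consistent estimation, because a rescaled sample covariance converges at every sampling rate. This suggests deleting suspected outliers and treating them as missing.

The PETRELS-ADMM algorithm of Thanh, Dung, Trung and Abed-Meraim [1] is built on this idea. Their convergence theorem concerns a stationary point of an expected loss. Their simulations suggest more, namely accurate subspace estimates with 40% missing entries and 40% outliers. We ask when a guarantee of accuracy is possible for any algorithm.

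### A. Related Works

GRASTA [2], PETRELS-CFAR [3] and PETRELS-ADMM [1] handle both kinds of corruption, but their analyses do not establish recovery of the true subspace. The guarantee in [4] does. It requires the missing and corrupted fractions of each vector to be $O(1/(\mu r))$.

For random positions, convex programming recovers an incoherent $n\times n$ matrix under a small constant outlier density [5]–[7]. Among these results, [7] needs the fewest entries, of order $\mu r\log^2n$ per column. Without outliers, order $\mu r\log n$ is necessary [8], and it was recently proved sufficient [9], [10].

The lower bound of [8] comes from an unobserved part of the matrix. It does not prevent learning the subspace from a longer stream, where covariance estimation succeeds [11]. Lower bounds with corruption are known when whole columns are manipulated [12]. For covariance estimation under cellwise contamination, [13] proves a lower bound whose bias term does not grow with the dimension. To our knowledge, neither the error floor nor the subspace threshold below was known.

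Our proofs use several earlier ideas.

- Repeated-coordinate blocks come from [8].
- Hiding a small shift by contamination is classical [14], [15]. Couplings were used for coordinate-level corruption in [16].
- The constant $(\sqrt{1-\varepsilon}-\sqrt\varepsilon)^2$ also governs the censored block model [17].
- Lemma 3 is in the spirit of Karger's matroid sampling arguments [18].
- Contraction followed by projection is used in $\ell_1$ row sampling [19], and estimation by pairwise tests goes back to Le Cam and Birgé [20].

### B. Contributions

Under the assumptions of Section II-C, the contributions are three-fold.

- **An error floor.** For $\kappa<1$, we construct two subspaces that remain indistinguishable for $\exp(r^c)$ vectors, for some $c>0$. A few coefficients of each vector cannot be decoded. The construction turns them into independent noise on other coordinates, and outliers then hide a change of subspace inside that noise.
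- **A sharp threshold.** For every fixed $\varepsilon\in(0,1/2)$, the floor disappears when $\kappa>1$. The threshold involves $\log r$, not $\log n$.
- **A matching exponent near density one half.** As $\varepsilon\to1/2$, the exponent of the floor is optimal. In this limit, $\kappa=1/2$ is a second sharp threshold, for approximate recovery.

Table I summarizes the results. Our estimators are not efficient, and their sample sizes are not optimized.

**TABLE I: Worst-case error with polynomially many vectors**

| Range | Every estimator | Achieved by exhaustive search |
|---|---|---|
| $0<\kappa<1/2$ | $\mathrm{SE}\ge1/3$ and $D^2\gtrsim r^{1-2\kappa-\delta}$ | $D^2\le r^{1-2\kappa+\delta}$ for $\varepsilon$ near $1/2$ |
| $1/2\le\kappa<1$ | $D^2\ge\mathrm{SE}^2\gtrsim r^{1-2\kappa-\delta}$ | $D^2\le r^{1-2\kappa+\delta}$ for $\varepsilon$ near $1/2$ |
| $\kappa>1$ | No floor | $D=0$ for every $\varepsilon\in(0,1/2)$ |

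### C. Report Organization

Section II formulates the problem. Section III presents the construction and the estimators, and Section IV analyzes them. Section V evaluates the thresholds, and Section VI concludes. The Appendix contains the full proofs.

### D. Notations

For a matrix $V$, we write $V_i$ for its $i$-th row and $V_S$ for the rows indexed by $S$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_0$ counts nonzero entries. For $n\times r$ matrices with orthonormal columns, put
$$\mathrm{SE}(U,V)=\|(I-VV^T)U\|,\qquad D(U,V)=\|(I-VV^T)U\|_F .$$
Both are metrics on subspaces, and $D$ is the chordal distance. The metric SEP of [1] equals $D^2/(r-D^2)$. Logarithms are natural. The positive constants $c,C$ do not depend on $r$.

## II. Problem Formulation

### A. Robust Subspace Tracking

At times $t=1,\dots,T$ we observe a set $\Omega_t\subseteq[n]$ and the vector
$$x_t=P_t(\ell_t+s_t),\qquad \ell_t=Uw_t . \tag{1}$$
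Here $P_t$ keeps the coordinates in $\Omega_t$, and $s_t$ vanishes outside an unknown set $B_t\subseteq\Omega_t$. An *instance* specifies $U$, the law of $w_t$, and a rule for the outlier values.

Define the *mark* $\xi_t(i)$ to be $+1$ on $B_t$, $-1$ on $\Omega_t\setminus B_t$, and $0$ elsewhere. Write $\xi_t(S)=\sum_{i\in S}\xi_t(i)$. We omit $t$ when discussing one vector.

### B. Discussion

The subspace in (1) is fixed and there is no dense noise. Our lower bound consequently applies to larger models that permit drift or noise. Our upper bounds concern (1) only.

The outlier positions are random, but their values are arbitrary. The lower bound uses values that depend on the signal and the mask. It makes no claim about the independent outlier values simulated in [1].

### C. Assumptions

**(A-1)** $U$ belongs to the set $\mathcal U_d$ of $n\times r$ matrices with orthonormal columns and $\max_i\|U_i\|^2\le1/d$, where $d$ is an integer. The usual incoherence parameter is $\mu=n/(rd)$.

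**(A-2)** The $w_t$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma$ unknown and $I\preceq\Sigma\preceq3I$.

**(A-3)** The marks are i.i.d. and independent of the coefficients. An entry is observed with probability $p\in(0,1]$. An observed entry belongs to $B_t$ with a fixed probability $\varepsilon\in(0,1/2)$.

**(A-4)** We let $r\to\infty$ with $\mu_0rd\le n\le r^a$, for constants $\mu_0,a>1$. With
$$\psi=(\sqrt{1-\varepsilon}-\sqrt\varepsilon)^2,\qquad z=1-p\psi,\qquad \kappa_r=\frac{d\log(1/z)}{\log r},$$
we assume that $\kappa_r\to\kappa\in(0,\infty)$.

We record three consequences. First, (A-1) is equivalent to $v_i^2\le\|v\|^2/d$ for all $i$ and all $v\in\operatorname{span}U$. Every nonzero such $v$ thus has at least $d$ nonzero entries. Second,
$$pd\,\psi\le\kappa_r\log r\le pd\log\frac1{1-\psi}. \tag{2}$$
Hence $pd=\Theta(\log r)$, and $p\ge1/d\ge r/n$ for large $r$. Third,
$$\mathbb E\,e^{\lambda\xi(S)}=z^{|S|},\qquad\text{where }\lambda=\tfrac12\log\tfrac{1-\varepsilon}{\varepsilon}. \tag{3}$$

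## III. Proposed Construction and Estimators

### A. Two Indistinguishable Subspaces

Let $\kappa<1$ and $0<\delta<1-\kappa$. Set
$$F=r^{1-2\kappa-\delta},\qquad k=\max(1,\lfloor F\rfloor),\qquad\Delta=\min(1,\sqrt F),$$
$$m=r^{1-\kappa-\delta/4},\qquad n'=k\Big\lfloor\frac m{pk}\Big\rfloor,\qquad\nu=\frac m{dr}.$$
For large $r$, we have $F/2\le k\Delta^2\le F$, $m/2\le pn'\le m$ and $n'=o(rd)$.

Divide the first $rd$ coordinates into $r$ *blocks* of size $d$. Let $E\in\mathbb R^{rd\times r}$ have their normalized indicators as columns. Call the next $n'$ coordinates *probes*. Divide them into $k$ equal groups, whose normalized indicators form $H\in\mathbb R^{n'\times k}$.

Let $G\in\mathbb R^{n'\times(r-k)}$ have entries $\pm(2dr)^{-1/2}$, with columns indexed by $k+1,\dots,r$. Its signs are chosen in Lemma 1. Define
$$K_\pm=[\,\pm\Delta H\ \ \ G\,],\qquad A_\pm=\begin{bmatrix}E\\K_\pm\end{bmatrix}, \tag{4}$$
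and pad $A_\pm$ with zero rows to height $n$. The two signals are $A_\pm h$, with $h\sim\mathcal N(0,I_r)$.

A block $j>k$ is *lost* if the sum of its marks is nonnegative. Let $L$ be the set of lost blocks and $\Lambda$ the set of observed probes.

### B. Estimator for Exact Recovery

The first estimator replaces the $\ell_1$ outlier penalty of [1] by a count:
$$\hat U\in\operatorname*{argmin}_{V\in\mathcal U_d}\sum_{t\le T}f_t(V),\qquad f_t(V)=\min_w\|P_t(Vw-x_t)\|_0 . \tag{5}$$

### C. Estimator for Approximate Recovery

The second estimator compares candidates in pairs, with weights adapted to their difference. Fix $\delta>0$ and $\eta\in(0,1/2]$. Put
$$\beta=\log n,\qquad D_0=\beta^3r^{1/2-\kappa+\delta/3}.$$
Let $\mathcal V$ be a maximal $n^{-4}$-separated subset of $\mathcal U_d$ in Frobenius norm, with a fixed ordering. A volume bound gives $|\mathcal V|\le n^{5nr}$ for large $r$. Define
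$$\mathcal K(V)=\{v\in\operatorname{span}V:\ |v_i|\le\beta\|V_i\|\text{ for all }i\}.$$

Consider a pair $V<V'$ in $\mathcal V$. Call $\Omega$ *regular* if both $V_\Omega^TV_\Omega$ and $V_\Omega'^TV'_\Omega$ lie between $(1-\eta)pI$ and $2pI$. For an irregular mask, set $y=0$ and $D_\Omega=0$.

For a regular mask, let $\Pi,\Pi'$ be the orthogonal projectors in $\mathbb R^\Omega$ onto the spans of $V_\Omega,V'_\Omega$. Their diagonal entries are at most $1/d'$, where $d'=(1-\eta)pd$. Let $\sigma_j$ be the norm of row $j$ of $\Pi-\Pi'$, and put
$$D_\Omega^2=\tfrac12\sum_j\sigma_j^2=\|(I-\Pi')\Pi\|_F^2.$$
With $Q_{ij}=d'\Pi_{ij}^2$, define
$$q=\frac{d'}{\eta^2}\sum_{l\ge0}(1-\eta)^lQ^l(\sigma_j^2)_{j\in\Omega},\qquad y_j=\min(1,\sqrt{q_j}). \tag{6}$$

Let $y_t$ be these weights for the mask $\Omega_t$. In this comparison, the loss of $V$ is
$$\sum_{t\le T}\ \min_{v\in\mathcal K(V)}\sum_{i\in\Omega_t}y_t(i)\,|x_t(i)-v_i| . \tag{7}$$
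The loss of $V'$ uses the same weights. A candidate *beats* the other if its loss is strictly smaller. Output a member of $\mathcal V$ that beats every member at distance $D\ge D_0$ from it. If none exists, output an arbitrary member.

## IV. Theoretical Analysis

Assumptions (A-1)–(A-4) are in force throughout. The main result is the following lower bound.

**Theorem 1.** *(Error floor): Let $\kappa<1$, $0<\delta<1-\kappa$ and $F=r^{1-2\kappa-\delta}$. For large $r$ there are two instances, each with i.i.d. observations and $\operatorname{supp}s_t=B_t$ almost surely, such that the following holds. For any possibly randomized estimator $\hat U$ using $T\le\exp(r^{\delta/3})$ vectors, each of the events*
$$D(\hat U,U)^2\ge F/9,\qquad\qquad \mathrm{SE}(\hat U,U)\ge\tfrac13\min(1,\sqrt F)$$
*has probability at least $1/2-o(1)$ under one of the two instances.*

The next two theorems show how far this bound is sharp.

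**Theorem 2.** *(Exact recovery): Let $\kappa>1$. For large $r$, every instance and every $T\ge8(2\lambda+3)n^2r/(p\psi)$, all minimizers in (5) have the same span as $U$ with probability at least $1-e^{-p\psi T/8}$.*

**Theorem 3.** *(Matching exponent): Given $\kappa\in(0,1)$, $\delta>0$ and $a$, there are $\eta$ and $\varepsilon_0<1/2$ such that the following holds for each fixed $\varepsilon\in(\varepsilon_0,1/2)$. With $T=n^7$, the estimator of Section III-C satisfies*
$$D(\hat U,U)^2\le r^{1-2\kappa+\delta}$$
*with probability $1-o(1)$, uniformly over instances.*

*Proof Sketch.* Lemmas 1 and 2 show that the subspaces in (4) are separated but can produce the same data. This gives Theorem 1. Lemma 3 shows that a wrong subspace has a larger cost in (5), and an algebraic count makes the comparison uniform. Lemmas 4 and 5 show that a candidate near the truth wins all the required comparisons in (7). The Appendix gives the details. □

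**Lemma 1.** *(Geometry of the construction): For large $r$, the signs of $G$ can be chosen so that:*

1. *$I\preceq A_\pm^TA_\pm\preceq3I$, and $U_\pm=A_\pm(A_\pm^TA_\pm)^{-1/2}$ belongs to $\mathcal U_d$.*
2. *At least $k$ principal angles between $U_+$ and $U_-$ have sine at least $(1-o(1))\Delta$.*
3. *With probability at least $1-e^{-cm}$ over the marks,*
$$|\Lambda|\le2m\quad\text{and}\quad G_{\Lambda,L}G_{\Lambda,L}^T\succeq2\nu I. \tag{8}$$

*Proof Sketch.* There are at least $r^{1-\kappa-o(1)}$ lost blocks, far more than there are observed probes. The corresponding submatrix of a random sign matrix is well conditioned. □

**Lemma 2.** *(Coupling): The signals $A_\pm h$ admit outlier rules with $\operatorname{supp}s=B$ almost surely, under which the two laws of $(\Omega,x)$ have total variation distance at most $\exp(-r^{\delta/2-o(1)})$.*

*Proof Sketch.* The two outlier sets can jointly cover the observed part of every lost block. The two signals may then use different coefficients on those blocks. By (8), these coefficients act as independent noise of variance $\nu$ on the observed probes. The shift caused by $\pm\Delta H$ is small enough to be hidden by outliers in that noise. □

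**Lemma 3.** *(Supports in a coset): Let $V\in\mathcal U_d$, $c_0\in\mathbb R^n$, $0<\eta<\psi$ and $\zeta=z/(1-\eta p)$. Put*
$$W=\max\{e^{\lambda\xi(\operatorname{supp}c)}:\ c\in c_0+\operatorname{span}V,\ \|c\|_0\ge d/2\}.$$
*Then*
$$\mathbb EW\le\eta^{-1}\Big[\zeta^{d/2}+\big(1+\eta^{-1}\zeta^{(1-\eta)d}\big)^r-1\Big].$$
*In particular, if $\kappa>1$, then $\mathbb EW\to0$ uniformly in $V$ and $c_0$.*

*Proof Sketch.* A support of size $jd$ meets a random row basis in at most $j$ places on average. This reduces the problem to low-dimensional affine spaces, whose supports are counted by thinning the mask. □

**Lemma 4.** *(Weights): For a regular mask, the weights (6) satisfy*
$$y_j\ge\tfrac12\sqrt{d'}\,\sigma_j,\qquad\|y\|^2\le\frac{2d'D_\Omega^2}{\eta^3},\qquad d'\sum_i\tilde\Pi_{ji}^2y_i^2\le(1+2\eta)^2y_j^2$$
*for every $j\in\Omega$ and both $\tilde\Pi\in\{\Pi,\Pi'\}$.*

**Lemma 5.** *(Advantage in one comparison): For suitable $\eta$ and $\varepsilon_0$ in Theorem 3, the following holds for large $r$. Let $U_0,V\in\mathcal V$ satisfy $D(U_0,V)\ge D_0$, and let $y$ be their weights. With $\ell=U_0w$ and $w$ as in (A-2), put*
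$$X=\mathbf 1\{\ell\in\mathcal K(U_0)\}\max_{v\in\mathcal K(V)}\sum_{i\in\Omega}\xi(i)y_i|\ell_i-v_i| .$$
*Then $\mathbb EX\le-1/n$.*

*Proof Sketch.* Up to logarithms and a common factor, the clean majority contributes $-D^2$. The fluctuations contribute at most $r^{1/2-\kappa+\delta/3}D$. □

**Corollary 1.** *(Outliers are not missing data): Let $\kappa<1/2$. If the sets $B_t$ are revealed, then $\lceil r^3/p^2\rceil$ vectors suffice for $\mathrm{SE}\to0$ in probability. Otherwise, for some $c>0$, every estimator using at most $\exp(r^c)$ vectors has $\mathrm{SE}\ge1/3$ with probability at least $1/2-o(1)$ on some instance.*

*Proof.* Deleting $B_t$ leaves the sampling rate $p'=p(1-\varepsilon)$. As in [11], divide the diagonal of the sample second-moment matrix by $p'$ and its other entries by $p'^2$. The result is unbiased for $U\Sigma U^T$. Its mean squared Frobenius error is at most $\mathbb E\|\ell\|^4/(p'^2T)=O(1/r)$. The eigengap is at least 1, so its leading $r$-dimensional eigenspace is consistent by the Davis–Kahan theorem. The second claim is Theorem 1 with $\delta<1-2\kappa$. □

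## V. Numerical Illustration

When $p\to0$, we have $\kappa_r=(1+o(1))\,pn\psi/(\mu r\log r)$. Table II evaluates the two critical values of $pn$ at the outlier densities used in [1]. These are asymptotic constants, not simulation results.

**TABLE II: Observed entries per vector, in units of $\mu r\log r$**

| Outlier density | 5% | 10% | 20% | 40% |
|---|---|---|---|---|
| Necessary for vanishing SE ($\kappa=1/2$) | 0.89 | 1.25 | 2.50 | 24.7 |
| Threshold for exact recovery ($\kappa=1$) | 1.77 | 2.50 | 5.00 | 49.5 |

## VI. Conclusions

In the model studied here, no outlier rejection stage can reduce RST to tracking with missing data when $\kappa<1$. An error floor persists for a stretched-exponential number of vectors. It vanishes for $\kappa>1$, and its exponent is optimal as $\varepsilon\to1/2$. We have not determined the exact exponent for each fixed $\varepsilon$, the behavior at $\kappa=1$, or whether efficient trackers attain these limits.

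## VII. Appendix

### A. Technical Propositions

**Proposition 1.** *([21, Theorem 5.39]): There are absolute constants $C,c>0$ with the following property. If $M$ is an $N\times l$ matrix of independent uniform signs and $u\ge0$, then with probability at least $1-2e^{-cu^2}$, every unit vector $v$ satisfies $\big|\|Mv\|-\sqrt N\big|\le C\sqrt l+u$.*

**Proposition 2.** *(Matrix Chernoff bound [22, Theorem 1.1], specialized): For $V\in\mathcal U_d$ and $0<\eta\le1/2$, we have $(1-\eta)pI\preceq V_\Omega^TV_\Omega\preceq2pI$ with probability at least $1-2re^{-\eta^2pd/2}$.*

**Proposition 3.** *([23, Theorem 1.1]): A list of $M$ polynomials of degree at most $r$ in $N$ variables has at most $\binom{Mr+N}N\le(Mr+1)^N$ zero patterns.*

The next two facts are standard; see [15] and [24], respectively. We prove the forms that we need.

**Proposition 4.** *Let $R,R'$ be laws on $\mathbb R$ with densities and total variation distance $u\le\varepsilon$. There is a coupling of $(v,\iota)\sim R\otimes\mathrm{Ber}(\varepsilon)$ and $(v',\iota')\sim R'\otimes\mathrm{Ber}(\varepsilon)$ such that, almost surely, $v=v'$ if and only if $\iota=\iota'=0$.*

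*Proof.* Write $R=(1-u)R_0+uR_1$ and $R'=(1-u)R_0+uR_2$. Use the following four cases, with independent draws in the last three.

| $(\iota,\iota')$ | Probability | Draws |
|---|---|---|
| $(0,0)$ | $(1-\varepsilon)(1-u)$ | $v=v'\sim R_0$ |
| $(0,1)$ | $(1-\varepsilon)u$ | $v\sim R_1,\ v'\sim R'$ |
| $(1,0)$ | $(1-\varepsilon)u$ | $v\sim R,\ v'\sim R_2$ |
| $(1,1)$ | $\varepsilon-(1-\varepsilon)u$ | $v\sim R,\ v'\sim R'$ |

Then $\mathbb P(\iota=1)=\varepsilon$, and $v$ has law $R$ given either value of $\iota$. The primed pair is symmetric. □

**Proposition 5.** *Let $\phi$ be continuous on a compact set $\mathcal C$ of vectors, and let $y_i\ge0$. Let $\chi_i$ be independent and centered with $|\chi_i|\le b$, and let $\varsigma_i$ be independent uniform signs. Then*
$$\mathbb E\max_{c\in\mathcal C}\Big[\phi(c)+\sum_i\chi_iy_i|c_i|\Big]\le\mathbb E\max_{c\in\mathcal C}\Big[\phi(c)+b\sum_i\varsigma_iy_ic_i\Big].$$

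*Proof.* The maximum is convex in each $\chi_i$, so replacing $\chi_i$ by $b\varsigma_i$ cannot decrease its expectation. Now fix all signs except $\varsigma_i$, and collect the other terms in $\Phi(c)$. The expectation over $\varsigma_i$ is
$$\tfrac12\max_{c,c'}\big[\Phi(c)+\Phi(c')+by_i(|c_i|-|c_i'|)\big].$$
Bound $|c_i|-|c_i'|$ by $|c_i-c_i'|$. By symmetry in $c,c'$, this last absolute value can be removed. Repeat for each $i$. □

### B. Proof of Lemma 1

*Stage I: The number of lost blocks.* Let $S$ be a sum of $d$ marks and let $\tau=\mathbb P(S\ge0)$. Tilt the law of each mark by $e^{\lambda\xi}/z$. The tilted mark is symmetric, with variance $p(1-\psi)/z\le p$. By Chebyshev's inequality, the event $0\le S\le2\sqrt{pd}$ has tilted probability at least $3/8$. Undoing the tilt gives
$$\tau\ge\tfrac38z^de^{-2\lambda\sqrt{pd}}=r^{-\kappa-o(1)}.$$
Thus $m=o(\tau r)$. Since $k\le r/2$, Chernoff's bounds give $|L|\ge\tau r/4$ and $|\Lambda|\le2m$, except with probability $e^{-\tau r/16}+e^{-m/3}$.

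*Stage II: The choice of $G$.* Choose its signs independently. For $L$ and $\Lambda$ as above, apply Proposition 1 with $u=\sqrt m$. Except with probability $2e^{-cm}$, the least singular value of $\sqrt{2dr}\,G_{\Lambda,L}^T$ is at least
$$\sqrt{\tau r/4}-C\sqrt{2m}-\sqrt m\ge2\sqrt m .$$
This gives (8). Proposition 1 also gives $\|G\|\le C(\sqrt r+\sqrt{n'})/\sqrt{dr}=o(1)$ with probability $1-o(1)$. By Markov's inequality, some fixed $G$ satisfies both this norm bound and part 3.

*Stage III: Geometry.* We have $A_\pm^TA_\pm=I+K_\pm^TK_\pm$ and $\|K_\pm\|^2\le1+\|G\|^2\le2$. A block row of $A_\pm$ has squared norm $1/d$. A probe row has squared norm at most
$$\frac{k\Delta^2}{n'}+\frac1{2d}\le\frac{2pF}m+\frac1{2d}\le\frac1d,$$
because $pd=O(\log r)$ and $F/m=r^{-\kappa-3\delta/4}$. Multiplication by $(A_\pm^TA_\pm)^{-1/2}$ does not increase row norms. This proves part 1.

For part 2, omit the zero rows. The columns of
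$$Y=\begin{bmatrix}-EK_+^T\\I\end{bmatrix}(I+K_+K_+^T)^{-1/2}$$
are orthonormal and orthogonal to $U_+$. The sines of the principal angles therefore dominate the singular values of
$$Y^TU_-=(I+K_+K_+^T)^{-1/2}\,[\,-2\Delta H\ \ 0\,]\,(I+K_-^TK_-)^{-1/2}.$$
At least $k$ of these singular values are at least $2\Delta/(2+\|G\|^2)$. □

### C. Proof of Lemma 2 and Theorem 1

We construct $(\Omega,B,h)$ and $(\Omega,B',h')$ on one probability space. The signals will be $\ell=A_+h$ and $\ell'=A_-h'$.

*Stage I: Blocks.* Draw $\Omega$, and draw $B$ outside the probes. This determines $L$ and $\Lambda$. Write $\Omega_j,B_j$ for the restrictions to block $j$.

If $j\in L$, then $|B_j|\ge|\Omega_j|/2$. Choose $B_j'$ uniformly among the subsets of $\Omega_j$ that have size $|B_j|$ and contain $\Omega_j\setminus B_j$. On all other non-probe coordinates, put $B'=B$. Permutation symmetry within each $\Omega_j$ shows that $B'$ has the same conditional law as $B$ given $\Omega$. Moreover,
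$$B_j\cup B_j'=\Omega_j\qquad(j\in L). \tag{9}$$

Condition on these draws. If (8) fails, draw $h,h'$ and both outlier sets on $\Lambda$ independently with their required laws, and declare failure. Otherwise continue.

*Stage II: Probes.* Draw a common standard Gaussian vector $h_{L^c}=h'_{L^c}$. Independently draw $g\sim\mathcal N(0,G_{\Lambda,L}G_{\Lambda,L}^T-\nu I)$, and put
$$b_\pm=(K_\pm)_{\Lambda,L^c}\,h_{L^c}+g .$$
Adding independent $\mathcal N(0,\nu I)$ noise to $b_\pm$ gives exactly the conditional law of the observed probe values given $h_{L^c}$, in the respective model.

Since $L$ contains none of the first $k$ indices,
$$\|b_+-b_-\|_\infty\le2\Delta\sqrt{k/n'}\,\max_{j\le k}|h_j| .$$
Suppose that
$$\max_{j\le k}|h_j|\le\varepsilon\sqrt{\nu n'/(k\Delta^2)}. \tag{10}$$
For each $i\in\Lambda$, the laws $\mathcal N(b_\pm(i),\nu)$ then have total variation distance at most $2\varepsilon/\sqrt{2\pi}\le\varepsilon$. Apply Proposition 4 independently at each $i$. It supplies probe values $v,v'$ and outlier sets on $\Lambda$ such that
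$$v_i=v_i'\qquad(i\in\Lambda\setminus(B\cup B')). \tag{11}$$
If (10) fails, draw the two pairs independently with the same marginal laws, and declare failure.

In either case, $v\sim\mathcal N(b_+,\nu I)$ is conditionally independent of $B\cap\Lambda$. The law of $B\cap\Lambda$ does not depend on $(h_{L^c},g)$. The same statements hold for the primed variables.

*Stage III: Lost coefficients.* Draw $h_L$ from the standard Gaussian law conditioned on $(K_+h)_\Lambda=v$. Independently draw $h_L'$ conditioned on $(K_-h')_\Lambda=v'$. By Stage II, $h$ is standard Gaussian and independent of $(\Omega,B)$. Likewise, $h'$ is standard Gaussian and independent of $(\Omega,B')$. Together with Lemma 1, this verifies (A-1)–(A-3) for both models.

*Stage IV: Observations.* Draw a fresh vector $u\sim\mathcal N(0,I_n/d)$. For $i\in\Omega$, define
$$x_i=\begin{cases}\ell_i&i\notin B\\ \ell_i'&i\in B\setminus B'\\ u_i&i\in B\cap B',\end{cases}\qquad x_i'=\begin{cases}\ell_i'&i\notin B'\\ \ell_i&i\in B'\setminus B\\ u_i&i\in B\cap B'.\end{cases}$$
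These are valid observations in the two models, and they agree on $B\cup B'$. Unless failure was declared, (9), (11) and $h_{L^c}=h'_{L^c}$ show that they also agree on the rest of $\Omega$.

We check that no outlier is zero. This is clear on $B\cap B'$ and when (8) fails. On the remaining probes, it follows from Proposition 4 or from independence. For $j\in L$, column $j$ of $G_{\Lambda,L}$ has squared norm at most $\nu$. By (8), $h_j$ therefore has conditional variance at least $1/2$ in Stage III. Hence $h_j\ne h_j'$ almost surely.

Finally, $\nu n'\ge m^2/(2pdr)=Fr^{\delta/2}/(2pd)$ and $m\ge r^{3\delta/4}$. The failure probability is at most
$$e^{-cm}+2k\exp\Big(-\frac{\varepsilon^2r^{\delta/2}}{4pd}\Big)\le\exp(-r^{\delta/2-o(1)}).$$
This proves Lemma 2.

For Theorem 1, repeat the coupling independently at each time. For $T\le\exp(r^{\delta/3})$, the two streams coincide with probability $1-o(1)$. By Lemma 1, for large $r$,
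$$D(U_+,U_-)\ge(1-o(1))\sqrt{F/2}>\tfrac23\sqrt F,\qquad \mathrm{SE}(U_+,U_-)>\tfrac23\Delta .$$
Run the estimator with the same internal randomness on both streams. When they coincide, the triangle inequality forces each stated error event to occur for at least one of the two truths. □

### D. Proof of Lemma 3

Note that $\zeta<1$. Maxima over empty sets are zero in this proof.

*Stage I: One affine space.* We claim that every affine space $\mathcal A\subseteq\mathbb R^n$ of dimension $j$ satisfies
$$\mathbb E\max_{c\in\mathcal A,\ \|c\|_0\ge l}e^{\lambda\xi(\operatorname{supp}c)}\le\eta^{-j}\zeta^l . \tag{12}$$
Write $\mathcal A_Z=\{c\in\mathcal A:c_Z=0\}$. Let $\mathcal F$ range over the distinct nonempty sets of this form, and let $S_{\mathcal F}$ be the union of the supports of the members of $\mathcal F$. Put $\pi_{\mathcal F}=\mathbb P(\mathcal A_{\Omega\setminus S_{\mathcal F}}=\mathcal F)$. This event depends only on marks outside $S_{\mathcal F}$.

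Given $c\in\mathcal A$, take $\mathcal F=\mathcal A_{\Omega\setminus\operatorname{supp}c}$. Then $S_{\mathcal F}$ contains $\operatorname{supp}c$ and has the same intersection with $\Omega$. In particular, $\mathcal A_{\Omega\setminus S_{\mathcal F}}=\mathcal F$. By (3), the left side of (12) is at most
$$\sum_{\mathcal F:\,|S_{\mathcal F}|\ge l}\pi_{\mathcal F}\,z^{|S_{\mathcal F}|}. \tag{13}$$

Obtain $\Omega'$ by keeping each element of $\Omega$ independently with probability $\eta$. If $\mathcal A_{\Omega\setminus S_{\mathcal F}}=\mathcal F$, then at most $j$ of these equations already define $\mathcal F$. If they are all kept and $\Omega'$ misses $S_{\mathcal F}$, then $\mathcal A_{\Omega'}=\mathcal F$. Consequently,
$$1\ge\sum_{\mathcal F}\mathbb P(\mathcal A_{\Omega'}=\mathcal F)\ge\eta^j\sum_{\mathcal F}\pi_{\mathcal F}(1-\eta p)^{|S_{\mathcal F}|}.$$
Substituting $z=\zeta(1-\eta p)$ into (13) proves (12).

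*Stage II: A random basis.* Independently choose an $r$-element set $J\subseteq[n]$ with probability $\det(V_J)^2$. By the Cauchy–Binet formula, these probabilities sum to 1, and $\mathbb P(i\in J)=\|V_i\|^2\le1/d$. Markov's inequality gives, for every $S\subseteq[n]$,
$$\mathbb P_J\big((1-\eta)d\,|J\cap S|\le|S|\big)\ge\eta .$$
For $J'\subseteq J$, let $\mathcal A(J,J')$ consist of the coset vectors that vanish on $J\setminus J'$. It is an affine space of dimension $|J'|$, since $V_J$ is invertible. A coset vector with support $S$ belongs to $\mathcal A(J,J\cap S)$.

Apply these facts to a vector attaining $W$. With $l_j=\max(d/2,(1-\eta)dj)$, we obtain
$$\eta W\le\mathbb E_J\sum_{J'\subseteq J}\ \max_{c\in\mathcal A(J,J'),\ \|c\|_0\ge l_{|J'|}}e^{\lambda\xi(\operatorname{supp}c)} .$$
By (12),
$$\eta\,\mathbb EW\le\zeta^{d/2}+\sum_{j=1}^r\binom rj\eta^{-j}\zeta^{(1-\eta)dj},$$
which is the claimed bound.

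For $\eta\le1/2$, (2) gives $\zeta^d\le r^{-\kappa_r(1-2\eta/\psi)}$. If $\kappa>1$, choose $\eta$ with $\kappa(1-\eta)(1-2\eta/\psi)>1$. The bound then tends to zero. □

### E. Proof of Theorem 2

Throughout, $V\in\mathcal U_d$ and $\operatorname{span}V\ne\operatorname{span}U$.

*Stage I: Finitely many types.* The *type* of $V$ is the zero pattern of the minors of $[U\ V]$. There are at most $2^{3n}$ minors, each of degree at most $r$ in the entries of $V$. Proposition 3 bounds the number of types by $2^{4n^2r}$.

Call $w$ *generic for $V$* if its entries are algebraically independent over the field $\mathbb Q(U,V)$ generated by the entries of $U$ and $V$. The left kernel of $V_Z$ has a basis over this field. Hence, for generic $w$, a vector of $Uw+\operatorname{span}V$ vanishes on $Z$ exactly when
$$\operatorname{rank}[U_Z\ V_Z]=\operatorname{rank}V_Z .$$
All such vectors also vanish at $i$ exactly when the same condition holds for $Z\cup\{i\}$ and $\operatorname{rank}V_{Z\cup\{i\}}=\operatorname{rank}V_Z$. A real affine space is not a finite union of proper affine subspaces. Thus the family $\mathcal S_V$ of supports in this coset depends only on the type. It does not contain the empty set.

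Almost surely, the $rT$ entries of $w_1,\dots,w_T$ are algebraically independent over $\mathbb Q(U)$. If $b$ of these vectors are not generic for $V$, transcendence degrees give $rT\le nr+rT-b$. So, simultaneously for all $V$, at most $nr$ times are non-generic.

*Stage II: One generic time.* For any vector $c$,
$$\|P(c+s)\|_0-\|Ps\|_0\ge-\xi(\operatorname{supp}c).$$
Since $f(U)\le\|Ps\|_0$, a generic time satisfies
$$f(U)-f(V)\le\max_{S\in\mathcal S_V}\xi(S). \tag{14}$$

Distinct coset vectors differ in at least $d$ places. Hence $\mathcal S_V$ has at most one member $S_0$ of size less than $d/2$. If it exists, then $\operatorname{span}U_{S_0^c}\subseteq\operatorname{span}V_{S_0^c}$. Both spans have dimension $r$, so they are equal. Therefore $f(U)=f(V)$ whenever $\Omega$ misses $S_0$.

Let $\Gamma_V(\xi)$ be zero in that situation, and the right side of (14) otherwise. This function depends only on the type, and it bounds $f(U)-f(V)$ at generic times.

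For large $r$, Lemma 3 gives $\mathbb EW\le\psi e^{-2\lambda}/4$. If $S_0$ does not exist, then $e^{\lambda\Gamma_V}=W$. If it exists, then
$$e^{\lambda\Gamma_V}\le e^{\lambda\xi(S_0)}+W\,\mathbf 1\{\Omega\cap S_0\ne\emptyset\}.$$
Changing one mark changes $W$ by a factor of at most $e^{2\lambda}$. With $u=\min(1,p|S_0|)\ge p$, a union bound shows that the last term has mean at most $ue^{2\lambda}\mathbb EW\le\psi u/4$. Also, $z^{|S_0|}\le1-\psi u/2$. In both cases,
$$\mathbb Ee^{\lambda\Gamma_V}\le1-p\psi/4 .$$

*Stage III: Union bound.* Costs lie in $[0,n]$ and $\Gamma_V\ge-n$. Allowing for the non-generic times gives
$$\sum_t\big(f_t(U)-f_t(V)\big)\le\sum_t\Gamma_V(\xi_t)+2n^2r .$$
The probability that the right side is nonnegative for some type is at most
$$2^{4n^2r}\exp(2\lambda n^2r-p\psi T/4)\le e^{-p\psi T/8}.\qquad\square$$

### F. Proof of Lemma 4

The matrix $Q$ is symmetric and nonnegative, with row sums $d'\Pi_{jj}\le1$. Hence
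$$\|y\|^2\le\sum_jq_j\le\frac{d'}{\eta^3}\sum_j\sigma_j^2=\frac{2d'D_\Omega^2}{\eta^3}.$$
By (6),
$$q_j=d'\sigma_j^2/\eta^2+(1-\eta)(Qq)_j. \tag{15}$$
Together with $\sqrt{d'}\sigma_j\le2$, this gives the lower bound on $y_j$.

The last inequality of the lemma is immediate when $y_j=1$. Otherwise $y_j^2=q_j$, and (15) gives
$$d'\sum_i\Pi_{ji}^2y_i^2\le\frac{y_j^2}{1-\eta},\qquad\sqrt{d'}\sigma_j\le\eta y_j.$$
Since all $y_i\le1$, the triangle inequality yields
$$\Big(d'\sum_i\Pi_{ji}'^2y_i^2\Big)^{1/2}\le\frac{y_j}{\sqrt{1-\eta}}+\sqrt{d'}\sigma_j\le(1+2\eta)y_j.\qquad\square$$

### G. Proof of Lemma 5

*Stage I: Parameters.* Put $\gamma=1-2\varepsilon$. Since $1-\psi=\sqrt{1-\gamma^2}$, (2) gives
$$\gamma^2pd\ge2(1-\gamma^2)\kappa_r\log r.$$
Choose $\eta$ small, and then $\varepsilon_0$ close to $1/2$. For large $r$ we then have
$$\rho:=\exp\Big(-\frac{(1-\eta)^2\gamma^2d'}{2(1+\gamma)^2(1+2\eta)^2}\Big)\le r^{-\kappa+\delta/3}. \tag{16}$$
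By Proposition 2, we can also ensure that a mask is irregular with probability at most $4r^{-a}=o(p)$.

Fix a regular $\Omega$ and restrict all vectors to it. Write $\Pi_0,\Pi_V$ for the projectors belonging to $U_0,V$. Put
$$e=(I-\Pi_V)\ell=(\Pi_0-\Pi_V)\ell .$$
Let $c$ range over $\ell-\mathcal K(V)$. Every such $c$ satisfies $c=\Pi_Vc+e$. Split the sum defining $X$ as
$$-\eta\gamma\sum_iy_i|c_i|+\Big[\sum_i(\xi(i)+\gamma)y_i|c_i|-(1-\eta)\gamma\sum_iy_i|c_i|\Big]. \tag{17}$$

*Stage II: The first term.* The covariance of $\ell$ on $\Omega$ lies between $(p/2)\Pi_0$ and $6p\Pi_0$. Thus $\mathbb E\|e\|^2\ge pD_\Omega^2/2$ and $\operatorname{Var}e_j\le6p\sigma_j^2$.

Let $\mathcal E$ be the event that $\ell\in\mathcal K(U_0)$ and $|e_j|\le\beta\sqrt p\,\sigma_j$ for all $j$. Gaussian tails give $\mathbb P(\mathcal E^c)\le4ne^{-\beta^2/12}=o(1)$. Since $\mathbb E\|e\|^4\le3(\mathbb E\|e\|^2)^2$, the event $\mathcal E^c$ contributes only an $o(1)$ fraction of $\mathbb E\|e\|^2$.

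On $\mathcal E$, Lemma 4 and $d'\ge1$ give
$$\|e\|^2=\langle e,c\rangle\le2\beta\sqrt p\sum_jy_j|c_j| .$$
Therefore
$$\mathbb E\Big[\mathbf 1\{\ell\in\mathcal K(U_0)\}\min_c\sum_jy_j|c_j|\Big]\ge\frac{\sqrt p}{5\beta}D_\Omega^2 . \tag{18}$$

*Stage III: The bracket.* Fix $\ell\in\mathcal K(U_0)$. Then $|c_j|\le b_j:=\beta(\|(U_0)_j\|+\|V_j\|)$. Regularity gives $\|b\|\le2\beta\sqrt{2pr}$.

Given $\Omega$, the variables $\xi(i)+\gamma$ are independent, centered and bounded by $1+\gamma$. Apply Proposition 5, and put $\omega=(1+\gamma)\Pi_V(\varsigma_iy_i)_i$. The resulting linear term is
$$\langle\omega,c\rangle+(1+\gamma)\sum_i\varsigma_iy_ie_i .$$
Its second summand has mean zero and does not depend on $c$. The expected maximum of the bracket in (17) is thus at most
$$\sum_jb_j\,\mathbb E\big(|\omega_j|-(1-\eta)\gamma y_j\big)_+ . \tag{19}$$

Put $u_j=(1+\gamma)(1+2\eta)y_j/\sqrt{d'}$. Lemma 4 and Hoeffding's inequality give $\mathbb P(|\omega_j|>x)\le2e^{-x^2/(2u_j^2)}$. Integrating this tail bounds the expectation in (19) by $3u_j\rho$. By Cauchy–Schwarz, Lemma 4 and (16), the sum (19) is at most
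$$\frac{C\rho\|b\|\|y\|}{\sqrt{d'}}\le C\rho\beta\sqrt{pr}\,D_\Omega\le\frac{C\sqrt p\,D_0}{\beta^2}D_\Omega .$$
Together with (18), this proves
$$\mathbb E[X\mid\Omega]\le\sqrt p\Big(-\frac{\eta\gamma}{5\beta}D_\Omega^2+\frac{CD_0}{\beta^2}D_\Omega\Big). \tag{20}$$
For irregular masks, both sides are zero.

*Stage IV: Averaging over the mask.* Let $R=(I-VV^T)U_0$ and $D=\|R\|_F\ge D_0$. For a regular mask,
$$2pD_\Omega^2\ge\|(I-\Pi_V)R_\Omega\|_F^2\ge\|R_\Omega\|_F^2-\frac2p\|V_\Omega^TR_\Omega\|_F^2 .$$
We have $\mathbb E\|R_\Omega\|_F^2=pD^2$, and irregular masks contribute $o(pD^2)$ to this mean. Since $V^TR=0$, independence gives $\mathbb E\|V_\Omega^TR_\Omega\|_F^2\le pD^2/d$. As $pd\to\infty$, it follows that $\mathbb ED_\Omega^2\ge D_0^2/3$.

Now average (20) and use $\mathbb ED_\Omega\le(\mathbb ED_\Omega^2)^{1/2}$. For large $r$,
$$\mathbb EX\le-\frac{\eta\gamma\sqrt p\,D_0^2}{30\beta}\le-\frac1n,$$
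because $\sqrt p\ge r/n$ and $D_0^2\ge\beta^6/r$. □

### H. Proof of Theorem 3

Choose $U_0\in\mathcal V$ with $\|U-U_0\|_F\le n^{-4}$. With probability $1-o(1)$, every $t\le n^7$ satisfies $U_0w_t\in\mathcal K(U_0)$ and $\|w_t\|\le n$. Work on this event.

Fix $V\in\mathcal V$ with $D(U_0,V)\ge D_0$. Replacing $Uw_t$ by $U_0w_t$ changes each summand of (7) by at most $n^{-5/2}$. After this replacement, the summand for $U_0$ is at most $\sum_{i\in B_t}y_t(i)|s_t(i)|$. By the triangle inequality, the summand for $V$ is at least this quantity minus $X_t$, where $X_t$ is the variable of Lemma 5 at time $t$. The loss of $U_0$ minus the loss of $V$ is therefore at most
$$\sum_{t\le T}X_t+2Tn^{-5/2}.$$

Unconditionally, the $X_t$ are i.i.d., do not depend on the outlier values, and satisfy $|X_t|\le2\beta n$. Lemma 5 and Hoeffding's inequality give
$$\mathbb P\Big(\sum_tX_t\ge-\frac T{2n}\Big)\le\exp\Big(-\frac T{32\beta^2n^4}\Big).$$
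For $T=n^7$, this is $o(1/|\mathcal V|)$. Hence, with probability $1-o(1)$, $U_0$ beats every candidate at distance at least $D_0$.

In that case a qualifying output exists. Every qualifying output is within $D_0$ of $U_0$, since two candidates cannot beat each other. Thus, for large $r$,
$$D(\hat U,U)^2\le(D_0+n^{-4})^2\le r^{1-2\kappa+\delta}.\qquad\square$$

## References

[1] L. T. Thanh, N. V. Dung, N. L. Trung, and K. Abed-Meraim, "Robust subspace tracking with missing data and outliers: Novel algorithm and performance guarantee," technical report, July 2020.

[2] J. He, L. Balzano, and A. Szlam, "Incremental gradient on the Grassmannian for online foreground and background separation in subsampled video," in *CVPR*, 2012.

[3] N. Linh-Trung, V. D. Nguyen, M. Thameri, T. Minh-Chinh, and K. Abed-Meraim, "Low-complexity adaptive algorithms for robust subspace tracking," *IEEE J. Sel. Topics Signal Process.*, 2018.

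[4] P. Narayanamurthy, V. Daneshpajooh, and N. Vaswani, "Provable subspace tracking from missing data and matrix completion," arXiv:1810.03051.

[5] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

[6] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis, "Low-rank matrix recovery from errors and erasures," arXiv:1104.0354.

[7] X. Li, "Compressed sensing and matrix completion with constant proportion of corruptions," arXiv:1104.1041.

[8] E. J. Candès and T. Tao, "The power of convex relaxation: Near-optimal matrix completion," *IEEE Trans. Inf. Theory*, 2010.

[9] E. Hariri, "Optimal matrix completion," arXiv:2611.40571.

[10] H. Yan *et al.*, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894.

[11] K. Lounici, "High-dimensional covariance matrix estimation with missing observations," *Bernoulli*, 2014.

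[12] Y. Chen, H. Xu, C. Caramanis, and S. Sanghavi, "Matrix completion with column manipulation: Near-optimal sample-robustness-rank tradeoffs," arXiv:1102.2254.

[13] K. Lounici and G. Pacreau, "Robust covariance estimation with missing values and cell-wise contamination," arXiv:2306.00752.

[14] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, 1964.

[15] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Ann. Statist.*, 2018.

[16] Z. Liu, J. Park, T. Rekatsinas, and C. Tzamos, "On robust mean estimation under coordinate-level corruption," in *ICML*, 2021.

[17] B. Hajek, Y. Wu, and J. Xu, "Achieving exact cluster recovery threshold via semidefinite programming: Extensions," *IEEE Trans. Inf. Theory*, 2016.

[18] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Program.*, 1998.

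[19] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," in *STOC*, 2015.

[20] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[21] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

[22] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[23] L. Rónyai, L. Babai, and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. Amer. Math. Soc.*, 2001.

[24] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
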